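# TREE-SPARSE RANGE CONSTRAINTS AND A SINGLE KKT SOLVE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the KKT systems of a tree-sparse program, the inequalities are represented by diagonal weights. We ask how well one fixed choice of weights can enforce two-sided range constraints for all right-hand sides at once. On a chain with n variables per node and no global constraints, suitable weights make a single KKT solve meet the ranges, widened by a factor O(n), whenever the original ranges can be met. The horizon and the conditioning play no role. On a tree with N nodes, Strahler number s, and m global constraints, the factor is O(√(ns·min{ns, log 2N}) + √m). For n ≥ 2, N ≥ 2^{s+1}, and m ≤ N, this order is optimal in the worst case, even among all affine solution maps. The weights come from a fixed point argument; we give no efficient algorithm for them.

## 0. INTRODUCTION

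The tree-sparse programs of Steinbach [15] combine dynamic equations on a tree with local constraints, range constraints, and global constraints. A recursion solves their KKT systems in time linear in the tree size. The ranges enter these systems only through a diagonal weight matrix, which an interior method changes in every iteration.

We ask what can be achieved if the weights are never changed. Fix the constraint matrices and the widths of the ranges, all of them finite. Let the right-hand sides and the midpoints of the ranges vary. With fixed weights, a single factorization serves all these problems, and the computed solution is linear in the data. Its *loss* is the factor by which the ranges must be widened to contain this solution whenever the original problem is feasible.

A theorem of Lewis [10] provides weights whose loss is of the order of the square root of the number of degrees of freedom. For N nodes of block size n this is √(nN). We know of no better bound for general tree-sparse systems without assumptions on their conditioning.

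We show that the loss depends on the tree mainly through its Strahler number s, which counts nested branchings. With m global constraints, and up to an arbitrarily small ε, suitable weights achieve the following (Theorems 1 and 2).

- On a chain with nˣ states and nᵘ controls, the loss is at most 1 + πnˣ + √(nˣ + nᵘ) + √m, for every horizon.
- On a tree of depth T, it is at most 1 + (T+1)√n + √m, for every number of scenarios.
- On any tree, it is O(√(ns·min{ns, log 2N}) + √m).

The last bound is sharp up to an absolute constant when n ≥ 2, N ≥ 2^{s+1}, and m ≤ N (Theorem 4). For fixed n ≥ 2 and m = 0, the worst-case loss on each individual tree is of exact order s (Theorem 3). The main step is to write the entrywise modulus of a projector as an average over the cuts of a chain and to apply Hilbert's inequality at each cut.

Section 1 fixes the setting. Section 2 bounds the modulus of the KKT projector for arbitrary weights, Section 3 selects the weights, and Section 4 proves the lower bounds. Earlier work and two consequences outside optimal control are discussed in Section 5, and open questions in Section 6.

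## 1. PRELIMINARIES

We write X\* for the transpose and |X| for the entrywise modulus of a matrix X. The operator norm on ℓ_p is ‖X‖_p, the Frobenius norm is ‖X‖_F, and the sum of the singular values is ‖X‖_nuc.

**1.1. Trees.** Let V be a tree with root 0, depth T, and N nodes. A node j has predecessor i, successor set S(j), and subtree V(j).

Put s(j) = 1 in the leaves. In any other node, let σ be the largest value of s(k) over k ∈ S(j). Put s(j) = σ if exactly one successor attains σ, and s(j) = σ + 1 otherwise. The *Strahler number* is s := s(0). A chain has s = 1, and a complete binary tree has s = T + 1.

A *chain partition* divides V into downward paths. Its *height* is the largest number of parts met by a path starting at the root.

**Lemma 1.** *The following properties hold.*

(a) *V has a chain partition of height at most s.*

(b) *V contains disjoint chains C_α, indexed by the binary words α of length at most s − 1, such that C_{α0} and C_{α1} start at successors of the last node of C_α. In particular, N ≥ 2^s − 1.*

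*Proof.* Each node has at most one successor with the same value of s(·). Join it to this successor if there is one. Along a downward path the value drops at every change of chain, which gives (a). The last node of a chain of value σ ≥ 2 has two successors of value σ − 1, which gives (b). □

**1.2. Tree-Sparse Systems.** We use the implicit form of [15, §2.3]:

(1) P_j y_j = G_j y_i + h_j  ∀j ∈ V,

(2) F_jʸ y_j + e_jʸ = 0  ∀j ∈ V,

(3) ∑_{j∈V} (F_j y_j + e_j) = 0,

(4) B_j y_j ∈ [c_j − **1**, c_j + **1**]  ∀j ∈ V.

The term G_j y_i is absent in the root. Simple bounds count as rows of B_j. Every range is assumed to have finite positive width and has been scaled to width two. The number of range rows in a node is arbitrary.

Let m be the number of rows of (3), and put

n := max_j dim ker F_jʸ,  r := min{n, max_j rank G_j}.

We call n the *block size* and assume n ≥ 1. It is at most the largest number of variables in a node.

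Both explicit forms of [15] are covered, with r ≤ nˣ and n ≤ nˣ + nᵘ. For outgoing control take y_j = (x_j, u_j). For incoming control let y_j consist of u_j, x_j, and a copy of x_i, and write the state equation as a local constraint.

We collect (1)–(3) as Ay + a = 0 and (4) as ‖By − c‖_∞ ≤ 1. The matrix B has M rows. Those of node j form the index set I_j, and those of the subtree V(j) form I(j). The data (a, c) are *feasible* if (1)–(4) has a solution.

*Regularity assumptions.* The matrix A has full row rank, and ker A ∩ ker B = {0}. These conditions only serve to make the KKT solution well defined. The estimates on projectors do not use them.

**1.3. Rules and Projectors.** A *rule* is an affine map (a, c) ↦ y with Ay + a = 0. Its *loss* is the supremum of ‖By − c‖_∞ over all feasible data.

Every positive diagonal matrix Ψ defines a rule y_Ψ through the tree-sparse KKT system

(5) B\*ΨB y − A\*z = B\*Ψc,  Ay = −a.

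Thus y_Ψ minimizes (By − c)\*Ψ(By − c) subject to Ay + a = 0.

Let Z := B ker A ⊆ ℝ^M. Denote by Q_Ψ the orthogonal projector onto Ψ^{1/2}Z, and put

R_Ψ := Ψ^{−1/2} Q_Ψ Ψ^{1/2}.

This is the Ψ-orthogonal projector onto Z.

**Lemma 2.** *The following properties hold.*

(a) *If Ay + a = 0, then By_Ψ − c = (I − R_Ψ)(By − c). Hence y_Ψ has loss at most 1 + ‖R_Ψ‖_∞.*

(b) *If Z ≠ ℝ^M and some rule has loss κ, then some projector R onto Z has ‖R‖_∞ ≤ 2κ.*

*Proof.* The attainable residuals form the affine space By − c + Z, and y_Ψ selects its element of least Ψ-norm. This proves (a).

For (b) let κ be finite. The feasible data form a symmetric set. Hence the linear part y⁰(a, c) = ½(y(a, c) − y(−a, −c)) is again a rule with loss at most κ. Put Rc := By⁰(0, c) ∈ Z. The data (0, c) are feasible if ‖c‖_∞ ≤ 1, so ‖I − R‖_∞ ≤ κ. For c ∈ Z all multiples of (0, c) are feasible, which forces Rc = c. Finally, I − R is a nonzero projector, so κ ≥ 1 and ‖R‖_∞ ≤ 1 + κ ≤ 2κ. □

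*Example.* The choice of weights matters. On a chain with scalar state and y_j = y_i, choose B so that Z is spanned by (1, δ, …, δ), where δ = (N − 1)^{−1/2}. Unit weights give the loss ½(1 + √(N − 1)).

## 2. THE MODULUS OF THE KKT PROJECTOR

**2.1. Rank Structure.** We need two consequences of tree sparsity.

**Lemma 3.** *Let m = 0 and let Q be the orthogonal projector onto Z.*

(a) *For j ≠ 0, the submatrix of Q with rows outside I(j) and columns in I(j) has rank at most r and spectral norm at most ½.*

(b) *For every j there is an orthogonal projector Qʲ of rank at most n such that Q_{μν} = Qʲ_{μν}, unless μ and ν both lie outside I(j) or both lie in the same set I(k), k ∈ S(j).*

*Proof.* Given disjoint row sets U_1, …, U_q, let Z_t be the space of vectors in Z supported in U_t. These spaces are mutually orthogonal. Subtracting their projectors from Q leaves an orthogonal projector that agrees with Q outside the blocks U_t × U_t. Its rank is the codimension of Z_1 ⊕ … ⊕ Z_q in Z.

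(a) Take I(j) and its complement. The vectors y ∈ ker A with G_j y_i = 0 form a subspace of codimension at most r. For such y, the restrictions to V(j) and to V ∖ V(j), extended by zero, both lie in ker A. Hence By ∈ Z_1 ⊕ Z_2, and the rank bound follows. The norm bound holds because 2Q − I is an orthogonal matrix.

(b) Take the sets I(k), k ∈ S(j), and the complement of I(j). The vectors y ∈ ker A with y_j = 0 form a subspace of codimension at most n. The restriction of such a vector to each component of V ∖ {j} lies in ker A, and we conclude as before. □

**2.2. Averaging over Cuts.** We use Hilbert's inequality [7, Theorem 316]: for f, g ∈ L²(0, ∞),

∬ |f(x) g(x′)| / (x + x′) dx dx′ ≤ π ‖f‖₂ ‖g‖₂.

Put η(x) := x ln x, with η(0) = 0.

**Lemma 4.** *Let J_1, …, J_ℓ be disjoint finite sets. Let X be a matrix and v a positive vector, both indexed by their union. Put*

w_t := ∑_{ν∈J_t} v_ν²,  W := ∑_t w_t,  E := η(W) − ∑_t η(w_t).

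*Let X^τ be the submatrix with rows in J_1 ∪ … ∪ J_τ and columns in J_{τ+1} ∪ … ∪ J_ℓ. Then*

∑_{t<t′} ∑_{μ∈J_t, ν∈J_{t′}} |X_{μν}| v_μ v_ν ≤ min{ πW max_τ ‖X^τ‖_nuc, √(WE) max_τ ‖X^τ‖_F }.

*Proof.* Discard empty sets J_t. Divide [0, W] into consecutive intervals Δ_t of lengths w_t and with midpoints z_t. Jensen's inequality gives, for t < t′,

(6) w_t w_{t′} / (z_{t′} − z_t) ≤ ∬_{Δ_t×Δ_{t′}} dx dx′ / (x′ − x).

Put δ_τ := z_{τ+1} − z_τ, so that ∑ δ_τ ≤ W. Define a matrix Y^τ of the same shape as X^τ by

Y^τ_{μν} := v_μ v_ν / (z_{t′} − z_t)  (μ ∈ J_t, ν ∈ J_{t′}, t ≤ τ < t′).

The numbers δ_τ with t ≤ τ < t′ add up to z_{t′} − z_t. Therefore the sum to be estimated equals

(7) ∑_τ δ_τ ⟨|X^τ|, Y^τ⟩,

where ⟨·,·⟩ is the trace inner product.

We claim that ‖Y^τ‖₂ ≤ π. Given vectors f and g, let f_t and g_t be the Euclidean norms of their parts on J_t. By Cauchy–Schwarz,

|f\*Y^τ g| ≤ ∑_{t≤τ<t′} f_t g_{t′} √(w_t w_{t′}) / (z_{t′} − z_t).

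By (6), this is at most ∬ f̃(x) g̃(x′)/(x′ − x) dx dx′. Here f̃ equals f_t/√w_t on Δ_t for t ≤ τ, and g̃ equals g_{t′}/√w_{t′} on Δ_{t′} for t′ > τ. These functions have L² norms ‖f‖₂ and ‖g‖₂. Hilbert's inequality, with origin at the right endpoint of Δ_τ, proves the claim.

Changing signs of entries of a nonnegative matrix cannot increase its spectral norm. Moving the signs of X^τ onto Y^τ thus gives ⟨|X^τ|, Y^τ⟩ ≤ π‖X^τ‖_nuc. The first bound now follows from (7).

For the second bound, observe that

∑_τ δ_τ ‖Y^τ‖_F² = ∑_{t<t′} w_t w_{t′} / (z_{t′} − z_t).

For adjacent intervals of lengths b and b′, the double integral of 1/(x′ − x) equals η(b + b′) − η(b) − η(b′). Apply this with b = w_1 + … + w_{t′−1} and b′ = w_{t′}, and sum over t′. The sum telescopes, so (6) gives ∑ δ_τ ‖Y^τ‖_F² ≤ E. Hence ∑ δ_τ ‖Y^τ‖_F ≤ √(WE), and (7) completes the proof. □

**2.3. Arbitrary Trees.** Define

(8) Λ := min{ (T+1)√n, s√n + πrs, s√n + √(rs ln N) } + √m.

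**Theorem 1.** *For every system (1)–(4) and every positive diagonal Ψ,*

‖ |Q_Ψ| ‖₂ ≤ Λ.

*Proof.* Scaling the rows of B does not change Λ, so we may take Ψ = I and write Q = Q_Ψ.

Dropping the global constraints enlarges Z by at most m dimensions. This changes Q by an orthogonal projector of rank at most m, whose modulus has Frobenius norm at most √m. Hence we may assume m = 0. As |Q| is symmetric and nonnegative, it suffices to bound v\*|Q|v for positive unit vectors v. Write w(J) := ∑_{ν∈J} v_ν².

Fix a chain partition of height h. If j is followed by j⁺ in its chain, put J_j := I(j) ∖ I(j⁺). If j is the last node of its chain, put J_j := I(j). These sets have two properties.

- For a chain C with first node j_1, the sets J_j, j ∈ C, partition I(j_1).
- Each J_j is the disjoint union of I_j and the sets I(k), where k runs through the successors of j that start a new chain.

Put W_C := w(I(j_1)). Every row belongs to I(j_1) for at most h chains, so

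(9) ∑_j w(J_j) = ∑_C W_C ≤ h.

Descending through these nested partitions, we find that every ordered pair of rows (μ, ν), including μ = ν, is of one of two types:

(i) μ ∈ J_j and ν ∈ J_{j′} for distinct nodes j, j′ of one chain;

(ii) μ, ν ∈ J_j for some j, but no set I(k), k ∈ S(j), contains both.

By Lemma 3(b) and Cauchy–Schwarz, the pairs of type (ii) in node j contribute at most ‖Qʲ‖_F w(J_j) ≤ √n w(J_j) to v\*|Q|v. By (9), their total contribution is at most h√n. The partition into single nodes has height T + 1 and no pairs of type (i). This proves the first bound in (8).

Now take the partition of Lemma 1(a), so that h ≤ s. Apply Lemma 4 to Q and the sets J_j of a chain C. By Lemma 3(a), every X^τ has rank at most r and spectral norm at most ½. Hence ‖X^τ‖_nuc ≤ r/2 and ‖X^τ‖_F ≤ √r/2. Counting both orders of each pair, the chain contributes at most

min{ πrW_C, √(rW_C E_C) },  where E_C := η(W_C) − ∑_{j∈C} η(w(J_j)).

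By (9), the first expressions add up to at most πrs. By Cauchy–Schwarz, the second ones add up to at most √(rs ∑_C E_C).

It remains to bound ∑_C E_C. Since η is superadditive,

η(w(J_j)) ≥ η(w(I_j)) + ∑_{C′} η(W_{C′}),

where C′ runs through the chains that start at a successor of j. Inserting this cancels every term η(W_C) except that of the root chain, which is η(1) = 0. Thus

∑_C E_C ≤ −∑_j η(w(I_j)) ≤ ln N,

because the numbers w(I_j) form a probability distribution on V. □

## 3. CHOICE OF THE WEIGHTS

Let ρ_ν be the absolute row sums of R_Ψ and ψ_ν the diagonal entries of Ψ. Theorem 1 implies ∑ ψ_ν ρ_ν² ≤ Λ² ∑ ψ_ν. So for any weights, large row sums occur only in rows of small total weight. We now choose the weights so that no such rows remain.

**Theorem 2.** *For every system (1)–(4), every p ∈ [1, ∞], and every ε > 0, there is a positive diagonal matrix Ψ, independent of the data (a, c), such that*

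‖R_Ψ‖_p ≤ (Λ + ε)^{|1−2/p|}.

*In particular, for suitable weights the KKT system (5) defines a rule with loss at most 1 + Λ + ε.*

*Proof.* For a positive probability vector ω ∈ ℝ^M put Ω := Diag(ω) and Ψ(ω) := Ω^{1−2/p}. Define

f_ν(ω) := √ω_ν (|Q_{Ψ(ω)}| √ω)_ν + ε/M.

These functions are continuous, and ∑_ν f_ν(ω) ≤ Λ + ε by Theorem 1. Therefore the map ω ↦ f(ω)/∑_ν f_ν(ω) sends the compact convex set

{ ω : ∑ ω_ν = 1, ω_ν ≥ ε/(M(Λ + ε)) ∀ν }

into itself. By Brouwer's theorem it has a fixed point ω. There f_ν(ω) ≤ (Λ + ε)ω_ν, so that with Ψ = Ψ(ω),

|Q_Ψ| √ω ≤ (Λ + ε) √ω  componentwise.

Thus the matrix Ω^{−1/2} Q_Ψ Ω^{1/2} has norm at most Λ + ε on L^∞(ω). It is self-adjoint on L²(ω), so the same bound holds on L¹(ω). Its norm on L²(ω) is at most one. By the Riesz–Thorin theorem, its norm on L^p(ω) is at most (Λ + ε)^{|1−2/p|}.

Multiplication by Ω^{1/p} is an isometry from L^p(ω) onto ℓ_p. It transforms this matrix into Ω^{1/p−1/2} Q_Ψ Ω^{1/2−1/p} = R_Ψ. The last statement follows from Lemma 2(a) with p = ∞. □

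*Remarks.* The three upper bounds of the introduction follow from (8), using r ≤ n and s ≤ log₂ 2N. For p < ∞, Lemma 2(a) shows that y_Ψ minimizes ‖By − c‖_p up to the factor 1 + ‖R_Ψ‖_p.

The rule y_Ψ uses the data of the whole tree, as every KKT solve does. We make no claim about controllers that learn the right-hand sides only gradually.

## 4. LOWER BOUNDS

**4.1. Martingales with Frozen Steps.** Let d be a power of two and H the Sylvester–Hadamard matrix of order 2d. It is symmetric with entries ±1 and trace zero, and H² = 2d·I. Hence its eigenspace K ⊂ ℝ^{2d} for the eigenvalue √(2d) has dimension d.

Fix D ≥ 0. Consider vectors X_α ∈ K indexed by the binary words α of length |α| ≤ D. Let α⁻ be α without its last letter, and read X_{α⁻} as zero if α is empty. Call the family *admissible* if

(10) X_{α0} + X_{α1} = 2X_α  whenever |α| < D,

(11) X_α = X_{α⁻}  whenever D − |α| is odd.

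So X is a martingale that may move only in every second step. Let Z_{D,d} be the space of terminal values (X_α)_{|α|=D} of admissible families. It is a proper subspace of ℝ^M, where M = 2^D·2d.

The scalar part of the next lemma is essentially the computation of Dilworth, Kutzarova, and Ostrovskii for diamond graphs [3]. The use of Hadamard matrices goes back to Sobczyk [14].

**Lemma 5.** *Every projector R onto Z_{D,d} satisfies ‖R‖_∞ ≥ ⅓(D + 2)√(d/2).*

*Proof.* We use the standard trace argument. Suppose that an M × M matrix Θ leaves Z_{D,d} invariant and has entries of modulus at most 1/M. Then

(12) tr(Θ|Z_{D,d}) = tr(ΘR) ≤ ‖R‖_∞.

We have Z_{D,d} = Z′ ⊗ K, where Z′ is the corresponding space for scalar families. Let 𝔼_t average over the words of length D with the same first t letters. The orthogonal projector onto Z′ is

Q′ = ∑_{t=0}^{D} (−1)^{D−t} 𝔼_t.

If the longest common prefix of α and β has length b, then

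|Q′_{αβ}| = 2^{−D} |∑_{t≤b} (−2)^t| = 2^{−D}(2^{b+1} + (−1)^b)/3.

For given α there are 2^{D−b−1} such words β if b < D, and one if b = D. Hence every absolute row sum of Q′ equals

ρ = (D + 2)/3 + (1 + 2(−½)^D)/9 ≥ (D + 2)/3.

Put Θ′ := 2^{−D} sign(Q′). Its entries depend only on b, so Θ′ is a linear combination of the 𝔼_t. It therefore leaves Z′ invariant, and tr(Θ′|Z′) = tr(Θ′Q′) = ρ. The matrix H/(2d) leaves K invariant and has trace √(d/2) there. Now apply (12) to Θ = Θ′ ⊗ H/(2d). □

**4.2. Realization on Trees.** The next two proofs construct systems with Z = Z_{D,d}. We delete redundant equations so that A has full row rank. The condition ker A ∩ ker B = {0} holds because a martingale is determined by its terminal values. Vectors in K are stored by d coordinates.

**Theorem 3.** *Let V be any tree with Strahler number s, and let n ≥ 2. There is a system on V with block size at most n and m = 0 for which every rule has loss at least (s + 1)√n/17.*

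*Proof.* Let D = s − 1, and let d be the largest power of two with 2d ≤ n. Then d > n/4. Take the chains C_α of Lemma 1(b). All other nodes receive no variables.

Every node of C_α holds X_α, which the dynamics copy along the chain. If |α| < D, the last node also holds a control U_α ∈ K. It passes X_α + U_α to C_{α0} and X_α − U_α to C_{α1}. Condition (11) is imposed by local constraints that set the relevant controls to zero, and also X_∅ if D is odd. For |α| = D, the last node of C_α has 2d range rows that read off X_α.

Then Z = Z_{D,d}. By Lemmas 2(b) and 5, every rule has loss at least (s + 1)√(n/8)/6 ≥ (s + 1)√n/17. □

*Remark.* Together with Theorem 2, this places the worst-case loss on V, for m = 0, between constant multiples of s√n and sn.

A long chain can imitate further branchings by keeping a stack in its state. This gives the sharp dependence on all four parameters.

**Theorem 4.** *Let n ≥ 2, s ≥ 1, N ≥ 2^{s+1}, and 0 ≤ m ≤ N. Put*

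Γ₀ := √(ns·min{ns, log₂ N}),  Γ := Γ₀ + √m.

*Consider the systems with block size at most n and at most m global constraints, on trees with at most N nodes and Strahler number at most s.*

(a) *Each of them admits weights for which y_Ψ has loss at most 6Γ.*

(b) *For one of them, every rule has loss at least Γ/43.*

*Proof.* (a) Since s ≤ log₂ N, we have 1 ≤ s√n ≤ Γ₀. Thus (8) gives 1 + Λ ≤ (2 + π)Γ₀ + √m < 6Γ, and Theorem 2 applies.

(b) Put

t := min{ n − 1, ⌊(log₂ N − 1)/s⌋ },  D := st.

Then t ≥ 1 and t ≥ ¼ min{n, (log₂ N)/s}. Let d be the largest power of two with (t + 1)d ≤ n, so that d ≥ n/(4t).

*The tree.* The nodes are the binary words of lengths t, 2t, …, st. For each word β of length 0, t, …, (s − 1)t, the words βα with |α| = t form a chain in lexicographic order. Its first node is a successor of the node β, or is the root if β is empty. There are fewer than 2^{st+1} ≤ N nodes. The innermost chains have Strahler number one, and each further layer adds at most one. So the Strahler number is at most s.

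*The system.* The node βα holds copies of X_{βα′} for the t + 1 prefixes α′ of α. This takes (t + 1)d ≤ n variables. The nodes holding a given X_γ form a connected set, so dynamic equations can equate all its copies.

Condition (10) for a word γ involves only the two consecutive nodes γ01…1 and γ10…0 of one chain. It is therefore a dynamic equation. Condition (11) is a local constraint. Each node γ of length D has range rows that read off X_γ.

Again Z = Z_{D,d}. By Lemmas 2(b) and 5, every rule has loss at least

(st/6)·√(n/(8t)) = s√(nt)/(6√8) ≥ Γ₀/34.

*Global constraints.* If m ≥ 1, consider a second system. Let d be the largest power of two not exceeding min{m, N/2}, so that d > m/4. Take a chain of 2d nodes without dynamics, each with one scalar variable and one bound. Describe K by d global constraints. Then Z = K = Z_{0,d}, and every rule has loss at least ⅓√(d/2) ≥ √m/9.

Since max{Γ₀/34, √m/9} ≥ Γ/43, one of the two systems proves (b). □

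**4.3. Discussion.** Let m = 0. On chains, the worst-case loss grows like √(n log N) until the horizon is exponential in n, and then remains of order n. On complete binary trees it is of order √n·log N and does not saturate. Thus, for a fixed block size n ≥ 2, a family of trees admits a uniformly bounded loss if and only if its Strahler numbers are bounded. Scenario fans, for instance, have s ≤ 2 regardless of the number and length of their scenarios.

## 5. RELATED BOUNDS

**5.1. Projection Constants.** Kadec and Snobar [8] proved that every k-dimensional subspace of a normed space is the range of a projector of norm at most √k. Lewis [10] obtained k^{|1/2−1/p|} in L^p by a change of density. Up to ε, his bound is the single-node case of Theorem 2, and our choice of weights follows his idea. Entrywise moduli of orthogonal projectors are a familiar tool for estimating projection constants; see Chalmers and Lewicki [2].

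Logarithmic growth for diamond graphs was established in [3]. Linear extension operators for scalar Sobolev spaces on weighted trees are studied in [4, 16]. These works concern particular scalar systems, whereas our upper bounds allow arbitrary matrices in (1)–(4).

**5.2. Linear Systems.** For a stable time-invariant system without direct feedthrough, the ℓ₁ norm of the impulse response is at most twice the sum of the Hankel singular values. See Boyd and Doyle [1] and Glover, Curtain, and Partington [5]. The first bound of Lemma 4 is a time-varying counterpart and was suggested by that inequality. The example in §1.3 shows why rescaling becomes necessary once time invariance is lost.

Horizon-independent bounds also follow from exponential decay of sensitivity [13]. That approach needs uniform regularity, and its constants depend on the conditioning.

**5.3. Splines.** Shadrin [12] proved de Boor's conjecture that the L² projector onto splines of order k is bounded in the maximum norm independently of the knots. We are not aware of a polynomial bound in k for that projector. If the measure may be chosen, a linear bound holds.

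**Corollary 1.** *For every space of polynomial splines of order k on a compact interval, there are finitely many sample points and positive weights whose least-squares projector has maximum norm at most πk + √k.*

*Proof.* Use one node per knot interval, holding k polynomial coefficients. The smoothness conditions are dynamic equations with r ≤ k − 1. Choose sample points such that the supremum of every spline's modulus is at most 1 + ε times its maximum on the samples. Let B evaluate at these points. Theorem 2 gives the bound (1 + ε)(π(k − 1) + √k + ε), which suffices for small ε. □

**5.4. Electrical Flows.** Schild, Rao, and Srivastava [11] bounded ‖|Q|‖₂ polylogarithmically in the number of vertices when Z is the weighted cut space of a graph. Goranci et al. [6] used this to build oblivious routings from convex combinations of electrical flows. For graphs of bounded pathwidth, size-independent bounds of a related kind follow from the random tree embeddings of Lee and Sidiropoulos [9], whose distortion bound is at least exponential in the width. Theorem 2 gives linear dependence with a single set of conductances.

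**Corollary 2.** *Consider a connected undirected graph of pathwidth k with positive edge capacities, and let ε > 0. There are conductances such that, for every demand vector, the congestion of the electrical flow is at most πk + √(k + 1) + ε times the optimum.*

*Proof.* Use one node per bag of a path decomposition with distinct consecutive bags. The node holds the potentials of the vertices in its bag, and the dynamics equate shared potentials. Thus n ≤ k + 1 and r ≤ k. An edge e of capacity u_e contributes the row u_e(∇y)_e, where (∇y)_e is its potential difference.

Choose Ψ by Theorem 2 with p = 1. Write an optimal flow as (u_e g_e), so that its congestion is ‖g‖_∞, and put g′ := R_Ψ\* g. Since g − g′ is orthogonal to Z, the flow (u_e g′_e) meets the same demands. Since g′ ∈ ΨZ, it is the electrical flow for the conductances ψ_e u_e². Finally, ‖g′‖_∞ ≤ ‖R_Ψ‖₁ ‖g‖_∞. □

## 6. CONCLUSIONS

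A single tree-sparse KKT system with well-chosen weights enforces two-sided ranges up to a factor that needs no assumption on conditioning. For fixed block size n ≥ 2 and without global constraints, its worst-case order is the Strahler number of the tree. In the parameter range of Theorem 4, no affine solution map improves on diagonal weights by more than a constant factor in the worst case.

Several questions remain open. The proof of Theorem 2 is not constructive, and we do not know whether comparable weights can be computed with few factorizations. For an individual tree, the upper and lower bounds may differ by a factor of order √n. We have also proved no lower bounds for 1 < p < ∞, where the dependence on the tree may be weaker.
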